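\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Coalition structure generation with hidden weights, types and rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study \emph{coalition structure generation} in monotonic games on $n$ players when the algorithm can only query the values of coalitions. Our main result concerns games in which the value of a coalition is an unknown nondecreasing function of the sum of unknown nonnegative player weights. A randomized algorithm attains social welfare $(1-\eps)\OPT-O(\eps^{-2}\log^2 n)\,v(N)$ in time $2^{O(1/\eps)}\poly(n)$, where $v(N)$ is the value of the grand coalition. For weighted voting games, that is, for bin covering with unknown item sizes, the additive term can be made to depend on $\eps$ alone. We show that $2^{\Omega(1/\eps)}$ queries are necessary, even with two weight values. We also determine the best approximation ratio of randomized polynomial-time algorithms for three further classes of monotonic games. It is exactly $k$ for a fixed number $k$ of unknown player types. It is $\log_2 n$, up to a factor arbitrarily close to one, for linear games with an unknown ranking. It is $\Theta(k\log n)$ when the desirability relation has width at most $k\le n^{1-\Omega(1)}$.
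\end{abstract}

\section{Introduction}
Dividing agents into teams is a basic task in multiagent systems. A coalitional game on a set $N$ of $n$ agents assigns a value $v(C)$ to each team $C\subseteq N$. The \emph{coalition structure generation problem}, {\sc OptCS}, asks for a partition of $N$ of maximum total value. We denote this maximum by $\OPT$.

In the standard model, $v$ is available only through an oracle. For arbitrary games, exponentially many queries are then needed for any guarantee at all~\cite{SLAST}. Positive results therefore assume structure, such as sparse dependencies among the players~\cite{IIE} or a small number of player types~\cite{SAK,UKIY}. Aziz and de Keijzer~\cite{AK} showed that {\sc OptCS} can be solved in polynomial time if there is a constant number of types \emph{and the type of each player is given}. They also showed that finding the types takes exponentially many queries, even if there are only two. Greco et al.~\cite{GMSP} found a similar divide between known and unknown types for solution concepts of compact games.

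These results leave open whether the missing information is really needed. A designer wants a good partition, and might be able to find one without ever classifying the agents. The same question arises for the weighted voting games and linear games considered in~\cite{AK}, where the missing information consists of weights or of a ranking.

For weighted voting games, {\sc OptCS} is the \emph{bin covering} problem~\cite{AJKL}. With known weights it has asymptotic approximation schemes~\cite{CJK,JS}, which sort the weights, round them and compute with them. None of this is available in the oracle model. The instances of~\cite{AK} in which types cannot be found are themselves weighted voting games, so even sorting the players takes exponentially many queries. The best guarantee we know of that needs neither the weights nor their order is the factor $2$ of the greedy algorithm~\cite{AJKL,AK}. Messana et al.~\cite{MCLC} studied optimization under a hidden knapsack constraint. They gave heuristics, and proved that a deterministic $(1-\eps)$-approximation requires $\Omega(n^{1/\eps})$ queries.

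\paragraph{Contribution}
We determine how well {\sc OptCS} can be approximated from the oracle alone when the weights, the types or the ranking are hidden. All games are monotonic, and algorithms may be randomized. The lower bounds count queries and need no complexity assumption.

Our main result is that hidden weights can be overcome. Suppose that $v(C)=g(\sum_{i\in C}w_i)$ for unknown weights $w_i\ge0$ and an unknown nondecreasing function $g$. We attain welfare $(1-\eps)\OPT-O(\eps^{-2}\log^2n)\,v(N)$ in time $2^{O(1/\eps)}\poly(n)$ (Theorem~\ref{thm:main}). In contrast to the knapsack bound above, the exponent of $n$ does not depend on $\eps$. The factor $2^{O(1/\eps)}$ is optimal (Theorem~\ref{thm:lower}). For weighted voting games the additive term can be reduced to $O(\eps^{-2}\log^2(1/\eps))$, and with a larger dependence of the time on $\eps$ we find $\lfloor(1-\eps)\OPT\rfloor$ winning coalitions (Corollary~\ref{cor:wvg}).

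Hidden types, on the other hand, have a price. For each fixed number $k$ of types, the best ratio achievable in polynomial time is exactly $k$ (Theorem~\ref{thm:types}).

For linear games with a hidden ranking, the threshold is $\log_2 n$, including the leading constant (Theorem~\ref{thm:linear}). Finally, we give a guarantee for all monotonic games in terms of the width $k$ of the desirability relation. The ratio is $O(k\log(2n/k))$, which is optimal up to a constant factor for $k\le n^{1-\Omega(1)}$ (Theorem~\ref{thm:width}).

Several tools are borrowed. We solve a packing program by multiplicative updates~\cite{GK}. We round it by geometric grouping, which is due to Karmarkar and Karp~\cite{KK} and was carried over to set systems with a known order by Eisenbrand et al.~\cite{EKRS}. The lower bounds hide random sets, as in~\cite{AK,MSV}. The main new ingredient is the search for underpriced coalitions in Lemma~\ref{lem:search}. It only has to compete with an average coalition of an optimal partition, and such a coalition cannot consist mostly of players who are hard to find.

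\section{Preliminaries}
This section fixes the notation, the classes of games and the model of computation.

\subsection{Coalitional games}
\begin{definition}[Monotonic game]
A \emph{game} consists of a set $N$ of $n\ge2$ players and a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. It is \emph{monotonic} if $C\subseteq D$ implies $v(C)\le v(D)$. A monotonic game is \emph{simple} if all values are $0$ (\emph{losing}) or $1$ (\emph{winning}) and $v(N)=1$.
\end{definition}
All games are monotonic unless we say otherwise. For a vector $x$ indexed by players, we write $x(C)=\sum_{i\in C}x_i$.

\begin{definition}[Desirability]
We write $i\succeq j$ if $v(C\cup\{i\})\ge v(C\cup\{j\})$ for all $C\subseteq N\setminus\{i,j\}$, and $i\succ j$ if in addition $j\not\succeq i$. A coalition $X$ \emph{dominates} $C$ if there is an injection $\varphi:C\to X$ with $\varphi(i)\succeq i$ for all $i\in C$.
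\end{definition}
The relation $\succeq$ is well known to be transitive (see e.g.~\cite{TZ}). If $X$ dominates $C$, then $v(X)\ge v(C)$. Indeed, by transitivity $\varphi$ can be chosen to fix $C\cap X$, and the remaining players can then be replaced one at a time.

\subsection{Coalitional game classes}
\begin{definition}[Weight-based game]
A game is \emph{weight-based} if $v(C)=g(w(C))$ for real weights $w_i\ge0$ and a nondecreasing function $g$ with $g(0)=0$. A \emph{weighted voting game (WVG)} is a simple game in which $C$ wins exactly when $w(C)$ reaches a positive quota.
\end{definition}
Weight-based games are the threshold task games of~\cite{CEMPJ} without overlapping coalitions and with any number of tasks.

\begin{definition}[Types, linear games, width]
Players $i$ and $j$ have the same \emph{type} if $i\succeq j$ and $j\succeq i$. A \emph{chain} is a set of pairwise comparable players. The \emph{width} of a game is the least number of chains that cover $N$. A game of width one is \emph{linear}, whether or not it is simple. A \emph{ranking} of a linear game is an order of $N$ in which $i\succeq j$ whenever $i$ precedes $j$.
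\end{definition}
Every weight-based game is linear. For an order $\sigma$ of $N$, we denote the set of its first $\ell$ players by $\sigma[\ell]$.

\subsection{Problem definition}
\begin{definition}[{\sc OptCS} with an oracle]
Given $N$ and an oracle for $v$, find a partition $\pi$ of $N$ that maximizes the \emph{welfare} $\sum_{C\in\pi}v(C)$. An algorithm has \emph{ratio} $\alpha$ if it attains welfare at least $\OPT/\alpha$.
\end{definition}
The game is promised to belong to a given class, and nothing else is revealed. In running time bounds, values are rationals of polynomial length and a query takes polynomial time. Guarantees must hold with probability at least $2/3$, which can be amplified by keeping the best of several runs. It suffices to construct disjoint coalitions, since the remaining players can form one more coalition of nonnegative value.

We use two exact algorithms. Every instance can be solved in time $3^n\poly(n)$~\cite{Yeh}. If a partition of $N$ into a constant number of cells is given, and the value of a coalition depends only on how many players it takes from each cell, then {\sc OptCS} can be solved in polynomial time, even without monotonicity~\cite[Theorem~1]{AK}.

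All our lower bounds rest on the following standard observation.

\begin{lemma}\label{lem:hide}
Let $v_0$ be a fixed game, and let $v$ be a random game with $\Pr[v(C)\ne v_0(C)]\le\eta$ for every $C$. An algorithm that makes at most $q$ queries to $v$ attains welfare greater than $\OPT(v_0)$ with probability at most $(q+n)\eta$.
\end{lemma}
\begin{proof}
Let the algorithm also query the coalitions it outputs. Fix its coins and consider its first $q+n$ queries when it is run on $v_0$. With probability at least $1-(q+n)\eta$, the games agree on all of them. The two runs then coincide and yield the same welfare.\qed
\end{proof}
The lemma explains why we assume monotonicity. A game with value $1$ on one random coalition of size $n/2$ and value $0$ elsewhere has two types, but admits no finite ratio with polynomially many queries.

\section{Games with hidden weights}
We first present the algorithm, then show that its dependence on $\eps$ is optimal, and finally sharpen its guarantee for WVGs.

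\subsection{A general algorithm}
\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $\eps\in(0,1/2]$ and an oracle for a weight-based game, runs in time $2^{O(1/\eps)}\poly(n)$ and attains welfare at least
\[(1-\eps)\OPT-O(\eps^{-2}\log^2n)\,v(N).\]
\end{theorem}

The algorithm computes a fractional solution and rounds it. Rounding would be easy if we had a ranking. Instead we work with a \emph{trial order} $\sigma$, and correct it only when one of its errors does harm. Say that $X$ is \emph{$\sigma$-ahead} of $C$ if $|X\cap\sigma[\ell]|\ge|C\cap\sigma[\ell]|$ for all $\ell$. An \emph{inversion} is a pair $i,j$ such that $i$ precedes $j$ in $\sigma$ but $j\succ i$.

\begin{lemma}\label{lem:inv}
In a linear game, if $X$ is $\sigma$-ahead of $C$ and $v(X)<v(C)$, then an inversion can be found with $O(n)$ queries.
\end{lemma}
\begin{proof}
List $C$ as $c_1,\dots,c_h$ in the order $\sigma$, and let $x_1,\dots,x_h$ be the first $h$ members of $X$. Then $x_a$ comes no later than $c_a$. Put $C_a=\{x_1,\dots,x_a,c_{a+1},\dots,c_h\}$. Since $v(C_h)\le v(X)<v(C_0)$, there is an $a$ with $v(C_a)<v(C_{a-1})$. Then $x_a\not\succeq c_a$, and so $c_a\succ x_a$.\qed
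\end{proof}
Whenever we find an inversion, we \emph{restart} with a trial order that respects all relations $j\succ i$ found so far. Such an order exists because $\succ$ is acyclic. Each restart is caused by a new pair, so there are fewer than $n^2$ restarts.

\begin{lemma}\label{lem:round}
Let $v$ be linear and $\eps\in(0,1/2]$. Suppose we are given a list of nonempty coalitions and numbers $x_C\ge0$ with $\sum_{C\ni i}x_C\le1$ for all $i$. Without knowing a ranking, we can attain welfare $(1-\eps)\sum_Cx_Cv(C)-O(\eps^{-1}\log n)\,v(N)$ in polynomial time.
\end{lemma}
\begin{proof}
Cut $\{1,\dots,n\}$ into $Q=O(\eps^{-1}\log n)$ intervals $[a_q,b_q]$ with $b_q\le(1+\eps)a_q$. For the current trial order $\sigma$, consider the following program over the listed coalitions:
\begin{equation}\label{eq:lp}
\max\Big\{\sum_Cz_Cv(C)\ :\ z\ge0,\ \ \sum_Cz_C\,|C\cap\sigma[b_q]|\le a_q\ \text{ for } 1\le q\le Q\Big\}.
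\end{equation}
The program is bounded, and $x/(1+\eps)$ is feasible. An optimal vertex $z$ has at most $Q$ nonzero entries. Taking $\lfloor z_C\rfloor$ copies of each $C$ therefore loses at most $Q\,v(N)$.

For $\ell\in[a_q,b_q]$, these copies contain at most $a_q\le\ell$ occurrences of players in $\sigma[\ell]$. Hence, if we sort all occurrences by $\sigma$, the $p$th has position at least $p$. Replace it by the $p$th player of $\sigma$. This yields disjoint coalitions, each $\sigma$-ahead of the copy it came from. If none has lost value, we output them. Otherwise we apply Lemma~\ref{lem:inv} and restart.\qed
\end{proof}

We turn to the fractional solution. Until the end of this subsection, $v$ is weight-based and scaled so that $v(N)=1$; the case $v(N)=0$ is trivial. We take $\eps=1/r$ for an integer $r\ge4$. We assume that $n\ge r$ and that $n$ exceeds a suitable absolute constant, since otherwise the exact algorithm is fast enough. Define
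\[
\Gamma=\{(\eps/n)(1+\eps)^a: a=0,1,\dots\}\cap(0,2n],\qquad
\Delta=1+|\Gamma|\,(4r+8+8\ln n).
\]
Then $|\Gamma|=O(r\log n)$ and $\Delta=O(r^2\log^2n)$. Given \emph{prices} $y\in\Gamma^N$, a nonempty coalition $X$ is \emph{profitable} if $v(X)\ge y(X)$.

\begin{lemma}\label{lem:search}
There is a randomized procedure that takes prices $y\in\Gamma^N$, runs in time $2^{O(r)}\poly(n)$, and either returns a profitable coalition or gives up. If
\begin{equation}\label{eq:cheap}
(1-3\eps)\OPT>(1+6\eps)\,y(N)+\Delta,
\end{equation}
then it gives up with probability at most $2n^2e^{-n}$.
\end{lemma}
\begin{proof}
A \emph{class} is a maximal set of players with the same price. The procedure samples a few expensive players, and completes them with as few players as it can from a single class.

\smallskip\noindent\emph{The procedure.}
Let $p=e^{-2r-2}n^{-2}$ and $M=\lceil n/p\rceil$. For $t\in\Gamma$, a \emph{$t$-pattern} specifies a number of players to take from each class, so that every player taken has price above $\eps t$ and the total price is at most $t$. For each $t\in\Gamma$ and each $t$-pattern, including the empty one, draw $M$ independent uniformly random coalitions $H$ with that pattern.

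For each such $H$, call a set $Z\subseteq N\setminus H$ \emph{sufficient} if $v(H\cup Z)\ge t$. For each class $B$ such that $B\setminus H$ is sufficient, run a local search that starts from $Y=B\setminus H$. In each round, arrange $Y$ on a cycle and try the following moves.
\begin{itemize}
\item Delete one player from $Y$, in every possible way.
\item For each $c$ with $1\le c\le\min\{r,\,|Y|-1,\,|B\setminus(H\cup Y)|\}$, draw $M$ uniformly random $c$-subsets $K$ of $B\setminus(H\cup Y)$. For each $K$ and each of the $|Y|$ arcs $J$ of $c+1$ consecutive players on the cycle, try $(Y\setminus J)\cup K$.
\end{itemize}
If some move gives a sufficient set, make one such move and begin a new round. Otherwise stop. Every move decreases $|Y|$. When all searches have stopped, return a profitable coalition from among the sets $H$ and the final sets $H\cup Y$, if there is one.

Call a local search \emph{unlucky} if it stops although, for some admissible $c$, at least a fraction $p$ of the $c$-subsets $K$ would give a successful move. This has probability at most $n(1-p)^M\le ne^{-n}$.

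\smallskip\noindent\emph{Running time.}
Distinct members of $\Gamma$ above $\eps t$ differ by more than $\eps^2t$. Replacing each price $\gamma$ by $\lfloor\gamma/(\eps^2t)\rfloor$ thus maps the $t$-patterns injectively to partitions of integers of size at most $r^2$. An integer $m$ has at most $e^{\pi\sqrt{2m/3}}$ partitions~\cite{Apostol}. So there are $2^{O(r)}$ patterns. They can be listed by backtracking, and the time bound follows.

\smallskip\noindent\emph{Rarity.}
The following quantities are used only in the analysis. Sort each class $B$ by nonincreasing weight, and let $j_i$ be the position of player $i$ in its class. Define the \emph{rarity} $\rho_i$ and the \emph{surcharge} $\kappa_i$ by
\[
\rho_i=1+\ln\frac{|B|}{j_i},\qquad
\kappa_i=\frac8{j_i}+\begin{cases}1&\text{if }j_i\le4r,\\0&\text{otherwise,}\end{cases}
\]
and put $E(S)=\sum_{i\in S}y_i\rho_i$. We have $1\le\rho_i\le1+\ln n$ and
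\begin{equation}\label{eq:rare}
\frac{j_i}{4|B|}=\frac{e^{1-\rho_i}}4\ge e^{-2\rho_i}.
\end{equation}
Since $m!\ge(m/e)^m$, the average rarity in every class is at most $2$. Hence $E(N)\le2y(N)$. Also $\kappa(N)\le\Delta-1$.

Fix an optimal partition. For each of its coalitions $S$ with $v(S)\ge\eps/n$, let $t_S$ be the largest member of $\Gamma$ that is at most $v(S)$. We show that, outside an event of probability at most $2n^2e^{-n}$, giving up implies
\begin{equation}\label{eq:one}
(1-2\eps)\,t_S\le y(S)+3\eps E(S)+\kappa(S)\qquad\text{for all these }S.
\end{equation}
We have $\sum_St_S\ge(\OPT-\eps)/(1+\eps)$. Summing \eqref{eq:one} therefore gives $(1-3\eps)\OPT\le(1+6\eps)y(N)+\Delta$, contrary to \eqref{eq:cheap}. So it suffices to prove \eqref{eq:one}.

\smallskip\noindent\emph{The head of a coalition.}
Fix $S$ and write $t=t_S\le1$. Inequality \eqref{eq:one} is immediate unless $y(S)<t$ and $j_i>4r$ for all $i\in S$, so assume both. Sort $S$ by nonincreasing price. Let the \emph{head} $S_0$ be the longest initial segment in which all prices exceed $\eps t$ and the rarities sum to at most $r$. Then $|S_0|\le r$, and $S_0$ defines a $t$-pattern.

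Call a coalition $H$ with this pattern \emph{good} if $w(H)\ge w(S_0)$. A random $H$ can be generated by drawing, for each $i\in S_0$ in turn, an unused player from the class $B$ of $i$. The drawn player weighs at least $w_i$ with probability at least $(j_i-r)/|B|$, which is at least $e^{-2\rho_i}$ by \eqref{eq:rare}. Thus $H$ is good with probability at least $e^{-2r}\ge p$. The $M$ draws all fail with probability at most $e^{-n}$.

Let $H$ be the first good draw and let $R=S\setminus S_0$. We will use only the local searches for this $H$ and the classes that meet $R$. Over all $S$, these are at most $n$ searches. Outside an event of probability $ne^{-n}+n^2e^{-n}\le2n^2e^{-n}$, every $S$ under consideration has a good draw and none of these searches is unlucky. Assume this, and assume that the procedure gives up.

Put $D=w(R)$. Since $H$ is good and $v(S)\ge t$,
\begin{equation}\label{eq:def}
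\text{every insufficient set }Z\subseteq N\setminus H\text{ has }w(Z)<D.
\end{equation}
The empty set is insufficient, since otherwise $v(H)\ge t>y(H)$ and $H$ would be profitable. Hence $D>0$ and $R\ne\varnothing$.

Let $\theta$ be the highest price in $R$, and let $b=t-y(S_0)$. By the maximality of $S_0$, either $\theta\le\eps t$, or the players of $S$ with price at least $\theta$ have total rarity above $r$. In both cases
\begin{equation}\label{eq:theta}
\theta\le\eps t+\eps E(S).
\end{equation}
If $b\le2\theta$, then \eqref{eq:one} follows from \eqref{eq:theta}. So assume $b>2\theta$.

\smallskip\noindent\emph{The remaining players.}
We claim that every $i\in R$ satisfies
\begin{equation}\label{eq:item}
w_i\le D\left(\frac{y_i(1+\eps\rho_i)}{b-2\theta}+\frac8{j_i}\right).
\end{equation}
Summing over $R$, dividing by $D$ and using $b-2\theta\le1$ gives
\[b-2\theta\le y(R)+\eps E(S)+\kappa(S).\]
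Together with \eqref{eq:theta}, this yields \eqref{eq:one}.

To prove the claim, let $B$ be the class of $i$ and write $j=j_i>4r$. Let $A$ be the set of players of $B\setminus H$ with position at most $j$. Then $|A|\ge j-r>3j/4$, and each member of $A$ weighs at least $w_i$. If $B\setminus H$ is insufficient, then $w(A)<D$ by \eqref{eq:def}, and \eqref{eq:item} holds.

Otherwise the local search in $B$ stops at a sufficient set $Y$. Let $u=|Y|$. Since $H\cup Y$ is not profitable, $uy_i>b$. As $y_i\le\theta$, this gives
\begin{equation}\label{eq:u}
u-2>(b-2\theta)/y_i>0.
\end{equation}
Let $\bar w=w(Y)/u$. Deleting any one player makes $Y$ insufficient. Averaging \eqref{eq:def} over these deletions gives $(u-1)\bar w<D$, and hence $w(Y)<2D$. If $|A\cap Y|\ge j/4$, then $w_i\le8D/j$ and \eqref{eq:item} holds.

The remaining case is $|A\setminus Y|>j/2>2r$. Let $c=\min\{u-1,\lceil r/\rho_i\rceil\}$, which is an admissible size. By \eqref{eq:rare}, a random $c$-subset of $B\setminus(H\cup Y)$ lies in $A$ with probability at least
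\[
\Big(\frac{j/2-r}{|B|}\Big)^{c}\ge e^{-2c\rho_i}\ge e^{-2r-2\rho_i}\ge p.
\]
The search was not unlucky, so some $c$-subset $K\subseteq A\setminus Y$ fails with every arc $J$. As $Y$ is sufficient and $(Y\setminus J)\cup K$ is not, we have $w(K)<w(J)$. Averaging over the arcs gives $cw_i<(c+1)\bar w$. Finally, $1/c\le\max\{1/(u-1),\,\eps\rho_i\}$, and so
\[
w_i<(1+\eps\rho_i)\,\frac{u}{u-1}\cdot\frac{D}{u-1}\le\frac{(1+\eps\rho_i)D}{u-2}.
\]
By \eqref{eq:u}, this proves \eqref{eq:item}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\lambda=\lceil r^2\ln n\rceil$. For each $T\in\Gamma$ with $T\le n$, start with $z_i=1$ for all $i$ and repeat the following step. Let $y_i$ be the least member of $\Gamma$ that is at least $Tz_i/z(N)$, and call Lemma~\ref{lem:search}. If it gives up, abandon $T$. Otherwise record the coalition $X$ it returns, and multiply $z_i$ by $1+\eps$ for all $i\in X$. Stop when some player has occurred in $\lambda$ recorded coalitions. This takes at most $n\lambda$ steps.

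Suppose that $T$ is not abandoned, and let $V$ be the total value recorded. Since $v(X)\ge Tz(X)/z(N)$, each step multiplies $z(N)$ by at most $\exp(\eps v(X)/T)$. At the end we have
\[(1+\eps)^\lambda\le z(N)\le n\exp(\eps V/T),\]
which gives $V/\lambda\ge(1-2\eps)T$. Give each recorded occurrence of a coalition the coefficient $1/\lambda$ and apply Lemma~\ref{lem:round}. The resulting welfare is at least $(1-3\eps)T-O(r\log n)$. We output the best partition found over all $T$, or $\{N\}$ if there is none.

Now let
\[T^*=\frac{(1-3\eps)\OPT-\Delta-1}{(1+6\eps)(1+\eps)}\le n.\]
If $T^*<\eps/n$, then $\OPT=O(\Delta)$ and there is nothing to prove. Otherwise some $T\in\Gamma$ satisfies $T^*/(1+\eps)\le T\le T^*$. For this $T$, every price vector has $y(N)\le(1+\eps)T+\eps$ and therefore satisfies \eqref{eq:cheap}. So $T$ is abandoned with probability at most $2n^3\lambda e^{-n}\le1/3$. If it is not, we attain $(1-O(\eps))\OPT-O(\Delta)$. Dividing $\eps$ by a constant completes the proof.\qed
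\end{proof}

With $\eps=\Theta(1/\log n)$, the algorithm runs in polynomial time and loses only $O(\OPT/\log n+v(N)\log^4n)$.

\subsection{Difficulty of improving the scheme}
The next construction extends the instances used in~\cite{AK} to hide types, which correspond to $n=2t$.

\begin{theorem}\label{thm:lower}
Let $t\ge2$ be an integer and let $n$ be a multiple of $2t(t+1)$. Suppose that a randomized algorithm attains welfare greater than $(1-\frac1{2t+1})\OPT$ on every $n$-player WVG with two weight values and $\OPT\ge n/(t+1)$. Then it makes at least $\frac23\,2^t-n$ queries.
\end{theorem}
\begin{proof}
Choose a uniformly random set $A$ of $n/2$ players. Give them weight $t+1$, give the others weight $t$, and let the quota be $t(t+1)$. A coalition wins exactly when it has more than $t$ members or is a $t$-subset of $A$. Hence
\[\OPT\ge\frac n{2t}+\frac n{2(t+1)}=\frac{2t+1}{2t}\cdot\frac n{t+1}.\]
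Let $v_0$ be the game in which exactly the coalitions with more than $t$ members win. Its optimum is $n/(t+1)$. A fixed coalition distinguishes the two games with probability at most $2^{-t}$, so Lemma~\ref{lem:hide} applies.\qed
\end{proof}

Take $t=\lfloor1/(5\eps)\rfloor$, and let $n$ be a sufficiently large polynomial in $t$. Then any guarantee of the form $(1-\eps)\OPT-(\eps^{-1}\log n)^{O(1)}v(N)$ requires $2^{\Omega(1/\eps)}$ queries. In particular, time $2^{o(1/\eps)}\poly(n)$ is impossible. Taking $t$ to be a large constant times $\log n$ shows that the relative loss $\Theta(1/\log n)$ is optimal for polynomial time.

\subsection{Application to weighted voting games}
For WVGs we can remove $n$ from the additive term. We merge players by random hashing, in the spirit of color-coding~\cite{AYZ}.

\begin{lemma}\label{lem:hash}
Consider a WVG with $\OPT=m\ge2$. Put each player independently into one of $2^{13}m^8$ buckets, chosen uniformly. With probability at least $1/2$, there are $m-1$ disjoint winning coalitions that are unions of buckets.
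\end{lemma}
\begin{proof}
Let $L=64m^4$, so that there are $2L^2$ buckets. For the analysis, add players of weight zero until $n\ge L$. Call the $L$ heaviest players \emph{large} and the others \emph{small}. Let $z$ be the least weight of a large player, and put $w'_i=\min\{w_i,z\}$ and $W=w'(N)\ge Lz$. Consider three events.
\begin{enumerate}
\item The large players lie in distinct buckets. This fails with probability at most $1/4$.
\item The small players who share a bucket with a large one have total weight at most $4W/L\le W/(2m)$. Their expected weight is at most $W/(2L)$, so this fails with probability at most $1/8$.
\item Every bucket has $w'$-weight at most $4W/\sqrt L=W/(2m^2)$. The expected sum of the squared $w'$-weights of the buckets is at most $zW+W^2/(2L^2)\le2W^2/L$, so this fails with probability at most $1/8$.
\end{enumerate}
Assume that all three hold. Partition $N$ into winning coalitions $S_1,\dots,S_m$, numbered so that $w'(S_m)\ge W/m$. For $a<m$, let $d_a$ be the total weight of the small players of $S_a$, and give the $a$th new coalition the buckets of the large players of $S_a$. The unassigned buckets have total $w'$-weight at least $\sum_{a<m}d_a+W/(2m)$.

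For each $a<m$ in turn, add unassigned buckets until their $w'$-weight reaches $d_a$. Each overshoot is at most $W/(2m^2)$, so the buckets do not run out. The $a$th new coalition weighs at least $w(S_a)$, and hence wins.\qed
\end{proof}

\begin{corollary}\label{cor:wvg}
Given $\eps\in(0,1/2]$ and an oracle for a WVG, randomized algorithms find 1.)~at least $(1-\eps)\OPT-O(\eps^{-2}\log^2(1/\eps))$ disjoint winning coalitions in time $2^{O(1/\eps)}\poly(n)$, and 2.)~at least $\lfloor(1-\eps)\OPT\rfloor$ of them in time $2^{\poly(1/\eps)}\poly(n)$.
\end{corollary}
\begin{proof}
The partition $\{N\}$ handles $\OPT=1$. For each $m\in\{2,\dots,n\}$, form buckets as in Lemma~\ref{lem:hash}. Treat them as players and apply Theorem~\ref{thm:main} with accuracy $\eps/3$. Repeat a constant number of times and keep the best result. For $m=\OPT$ we obtain
\[(1-\eps/3)(m-1)-O(\eps^{-2}\log^2m)\]
winning coalitions. This is at least $(1-\eps)m$ when $m\ge m_0$, for some $m_0=O(\eps^{-4})$. For $m<m_0$ we have $\log m=O(\log(1/\eps))$, which proves the first statement. For the second, solve the bucket games with $m<m_0$ exactly. This takes time $2^{\poly(1/\eps)}\poly(n)$ and gives at least $m-1\ge\lfloor(1-\eps)m\rfloor$ winning coalitions.\qed
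\end{proof}

\section{Games with hidden player types}
Without additive weights, no such scheme exists. The following family supplies all our remaining lower bounds.

\begin{definition}[Row game]
Let $k,m,\ell_0$ be positive integers and let $\frac1{m+1}<\theta\le1$. Arrange the players uniformly at random in $k$ rows whose lengths differ by at most one. In the \emph{row game}, $C$ wins if $|C|>n/(m+1)$, or if $C$ contains at least a fraction $\theta$ of some row prefix of length at least $\ell_0$.
\end{definition}
A row game is simple, and each row is a chain.

\begin{lemma}\label{lem:row}
An algorithm that makes $q$ queries to a row game attains welfare greater than $m$ with probability at most $(q+n)\,n\exp\big(-2(\theta-\frac1{m+1})^2\ell_0\big)$.
\end{lemma}
\begin{proof}
Let $v_0$ be the game in which $C$ wins exactly when $|C|>n/(m+1)$. Its optimum is at most $m$. Fix $C$ with $|C|\le n/(m+1)$. A row prefix of length $\ell$ is a uniformly random $\ell$-subset of $N$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, $C$ contains at least a fraction $\theta$ of it with probability at most $\exp(-2(\theta-\frac1{m+1})^2\ell)$. Sum over the at most $n$ prefixes and apply Lemma~\ref{lem:hide}.\qed
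\end{proof}

\begin{theorem}\label{thm:types}
Fix $k\ge2$. For monotonic games with at most $k$ unknown types, there is a randomized polynomial-time algorithm with ratio $k$. No randomized algorithm with polynomially many queries has a smaller ratio, even on simple games.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take the row game with $n=km^5$, $\ell_0=m^5$ and $\theta=1/m$. All players in a row have the same type, and each row splits into $m$ winning coalitions. Thus $\OPT\ge km$. By Lemma~\ref{lem:row}, welfare greater than $m$ is attained with probability at most $(q+n)ne^{-m/2}$, which tends to zero for polynomial $q$.

\smallskip\noindent\emph{Algorithm.} We maintain a partition of $N$ into \emph{cells}, initially $\{N\}$. The \emph{profile} of a coalition lists how many players it has in each cell. In each round, draw $n(2n^3)^{k4^k}$ uniformly random coalitions of every profile. Let $f(C)$ be the highest value drawn for the profile of $C$. Use the algorithm of~\cite{AK} to compute an optimal partition $\pi$ for the game $f$. If $v(C)\ge f(C)$ for all $C\in\pi$, output $\pi$.

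Otherwise we hold two coalitions with the same profile and different values. Transform one into the other by exchanges within cells. This reveals a set $S$ and players $i,j\notin S$ in a common cell $P$ with $v(S\cup\{i\})\ne v(S\cup\{j\})$. Put $U=S\cup\{i,j\}$ and split $P$ into at most four cells:
\begin{itemize}
\item divide the players $x\in P\setminus S$ by whether $v(S\cup\{x\})=v(S\cup\{i\})$;
\item divide the players $x\in P\cap S$ by whether $v(U\setminus\{x\})=v(U\setminus\{i\})$.
\end{itemize}
Then start a new round. A new cell where equality holds has no player of the type of $j$, and one where it fails has no player of the type of $i$. So each new cell meets fewer types than $P$. There are therefore at most $4^k$ cells and at most $4^k$ rounds, and the running time is polynomial.

\smallskip\noindent\emph{Analysis.} It suffices to show that in each round $\OPT(f)\ge\OPT(v)/k$ with probability at least $1-ne^{-n}$; instances of constant size can be solved exactly. For each coalition $C$ of an optimal partition, let $d_C=\max_T|C\cap T|/|T|$, where $T$ ranges over the true types. Group the coalitions by a type attaining this maximum. One group $\mathcal F$ has total value at least $\OPT(v)/k$, and it satisfies $\sum_{C\in\mathcal F}d_C\le1$.

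For each type $T$, form the matrix with entries $d_C|T\cap P|$, with a row for each $C\in\mathcal F$ and a column for each cell $P$. By integrality of network flows, we can round all entries, row sums and column sums consistently to their floors or ceilings. The rounded column sums are at most $|T\cap P|$. The rounded row sums are at least $\lfloor d_C|T|\rfloor\ge|C\cap T|$. Hence there are disjoint coalitions $C'$, one for each $C\in\mathcal F$, such that $C'$ dominates $C$ and each $|C'\cap T\cap P|$ is the floor or ceiling of $d_C|T\cap P|$.

Either $d_C=1$ or $1/n\le d_C\le1-1/n$. A binomial variable with at most $n$ trials and success probability $d_C$ takes each of the floor and the ceiling of its mean with probability at least $1/(2n^3)$. This is trivial for $d_C=1$. Otherwise one of these two values is a mode, which has probability at least $1/(n+1)$, and adjacent probabilities differ by a factor of at most $n^2$.

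So a set that contains each player independently with probability $d_C$ matches all the numbers $|C'\cap T\cap P|$ with probability at least $(2n^3)^{-k4^k}$. Conditioning on the profile of $C'$ can only increase this probability, and it gives the distribution that the algorithm samples. Thus $f(C')\ge v(C')\ge v(C)$ except with probability $e^{-n}$. A union bound over $\mathcal F$ finishes the proof.\qed
\end{proof}

For $k=2$, the hard game is a monotonic function of two hidden additive resources, namely the numbers of players from the two rows. Its optimum is $n^{\Omega(1)}$. Theorem~\ref{thm:main} therefore does not extend from one resource to two.

\section{Linear games and games of larger width}
We now allow any number of types. For comparison, we first note that linear games have an approximation scheme with a logarithmic additive term if a ranking is supplied.

\begin{proposition}\label{pro:known}
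Given $\eps\in(0,1/2]$, an oracle for a linear game and a ranking, welfare $(1-2\eps)\OPT-O(\eps^{-1}\log n)\,v(N)$ can be attained in time $n^{O(1/\eps)}$.
\end{proposition}
\begin{proof}
Let $\sigma$ be the ranking, and use the intervals from the proof of Lemma~\ref{lem:round}. There are at most $4^Q=n^{O(1/\eps)}$ nondecreasing sequences $c\in\{0,b_1,\dots,b_Q\}^Q$. For each, build $X_c$ by scanning $\sigma$ and adding a player whenever this preserves all constraints $|X_c\cap\sigma[b_q]|\le c_q$.

For a coalition $C$, round the numbers $|C\cap\sigma[b_q]|$ up to obtain such a sequence $c$. This increases each by a factor of at most $1+\eps$. Induction along $\sigma$ shows that $X_c$ is $\sigma$-ahead of $C$, so $v(X_c)\ge v(C)$. Applying this to an optimal partition shows that \eqref{eq:lp}, taken over the nonempty sets $X_c$, has value at least $\OPT/(1+\eps)^2$. Round as in Lemma~\ref{lem:round}.\qed
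\end{proof}

Without the ranking, there is a sharp logarithmic threshold. The algorithm deals out the players in rotation, a device familiar from the study of shifted set families~\cite{Frankl}.

\begin{theorem}\label{thm:linear}
Fix $\eps\in(0,1)$. For monotonic linear games with an unknown ranking, there is a randomized polynomial-time algorithm with ratio $1+(1+\eps)\log_2n$. No randomized algorithm with polynomially many queries has ratio $(1-\eps)\log_2n$ for large $n$, even on simple games.
\end{theorem}
\begin{proof}
Let $\delta\in(0,1/2)$ be a constant that is sufficiently small in terms of $\eps$.

\smallskip\noindent\emph{Lower bound.} Take the row game with $k=m=1$, $\theta=\frac12+\delta$ and $\ell_0=\lceil n^\delta\rceil$. Put $\ell_{a+1}=\lceil\ell_a/(1-\theta)\rceil$. Whenever $\ell_{a+1}\le n$, the players in positions $\ell_a+1,\dots,\ell_{a+1}$ form a winning coalition. Hence $\OPT\ge(1-O(\delta))\log_2n$ for large $n$. By Lemma~\ref{lem:row}, polynomially many queries give welfare greater than $1$ with vanishing probability.

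\smallskip\noindent\emph{Algorithm.} Choose an integer constant $J\ge2/\delta$ with $\sum_{a>J}e^{-\delta^2a/10}\le1/2$. For each $m\in\{2,\dots,n\}$, proceed as follows with a trial order $\sigma$. For $1\le a\le\lfloor n/m\rfloor$, \emph{block} $a$ consists of the players in positions $am,\dots,\min\{n,(a+1)m-1\}$. A \emph{transversal} contains one player from each block.

For every set of at most $J$ players from distinct blocks, draw $n$ independent uniformly random completions to a transversal. Let $Z$ be the most valuable transversal drawn. For $1\le b\le m$, let $X_b$ consist of the players in positions $b,b+m,b+2m,\dots$. Each $X_b$ is $\sigma$-ahead of $Z$. If some $v(X_b)<v(Z)$, apply Lemma~\ref{lem:inv} and restart. Otherwise keep the partition $\{X_1,\dots,X_m\}$.

Finally, output the best of the kept partitions and $\{N\}$. Let $V$ be its welfare.

\smallskip\noindent\emph{Analysis.} Fix a true ranking $\tau$ and put $d(C)=\max_\ell|C\cap\tau[\ell]|/\ell$. We claim that, with high probability,
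\begin{equation}\label{eq:rr}
V\ge m\,v(C)\qquad\text{whenever }2\le m\le n\text{ and }d(C)\le(1-\delta)/m.
\end{equation}
Fix $m$ and $\sigma$, and let $C$ be the most valuable such coalition. Call the $\tau$-first player of a block its \emph{champion}. Let $Z'$ be a random completion of the $J$ champions that come first in $\tau$, or of all champions if there are fewer. The $a$th member of $C$ has some position $\ell\ge am/(1-\delta)$ in $\tau$. The set $Z'$ dominates $C$ if $|Z'\cap\tau[\ell]|\ge a$ holds for every $a$.

Only $m-1$ players lie outside the blocks. So $\tau[\ell]$ meets at least $a$ blocks and contains their champions. This settles the case $a\le J$.

For $a>J$, the count $|Z'\cap\tau[\ell]|$ is stochastically at least that of a fully random transversal. The latter is a sum of independent indicators with mean at least $(\ell-m+1)/m\ge(1+\delta/2)a$. By the Chernoff bound, it is below $a$ with probability at most $e^{-\delta^2a/10}$. Thus $Z'$ dominates $C$ with probability at least $1/2$, and $v(Z)\ge v(C)$ except with probability $2^{-n}$. A union bound over the at most $n^3$ pairs $(m,\sigma)$ that occur proves \eqref{eq:rr}.

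For a nonempty $C$ with $d(C)<1$, let $m=\max\{1,\lfloor(1-\delta)/d(C)\rfloor\}\le n$. Then $V\ge m\,v(C)$ and $d(C)>(1-\delta)/(m+1)$. Therefore
\begin{equation}\label{eq:log}
\ln\frac1{1-d(C)}\ge\ln\frac{m+1}{m+\delta}\ge\frac{\ln2-\delta}m,
\quad\text{and so}\quad
v(C)\le\frac V{\ln2-\delta}\,\ln\frac1{1-d(C)}.
\end{equation}
Let $C_1,\dots,C_h$ be an optimal partition, where the maximum defining $d(C_a)$ is attained at $\ell_a$ and $\ell_1\le\dots\le\ell_h$. Put $s_a=\sum_{b\le a}|C_b\cap\tau[\ell_b]|$. Then $1\le s_a\le\ell_a$, so for $a\ge2$ we have $s_a-s_{a-1}=d(C_a)\ell_a\ge d(C_a)s_a$. It follows that $d(C_a)<1$ for $a\ge2$, and that
\[\sum_{a\ge2}\ln\frac1{1-d(C_a)}\le\ln\frac{s_h}{s_1}\le\ln n.\]
With \eqref{eq:log} and $v(C_1)\le V$, we get $\OPT\le V\big(1+\ln n/(\ln2-\delta)\big)$.\qed
\end{proof}

Our last result applies to every monotonic game. Its algorithm does not need to know the width.

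\begin{theorem}\label{thm:width}
There is a randomized polynomial-time algorithm with ratio $32k(1+\ln(n/k))$ on every monotonic game of width $k$. For fixed $\gamma>0$ and $k\le n^{1-\gamma}$, every randomized algorithm with polynomially many queries has ratio $\Omega(k\log n)$ on simple games of width at most $k$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $s=\lfloor n/k\rfloor$ and $m=\lfloor s^{1/10}\rfloor$. Take the row game with $\ell_0=m^5$ and $\theta=1/m$. For each $\ell=2^a\ell_0\le s$ with $a\ge1$, the positions $\ell/2+1,\dots,\ell$ of any row contain $\lfloor m/2\rfloor$ disjoint winning coalitions. So $\OPT=\Omega(km\log s)$. By Lemma~\ref{lem:row}, welfare greater than $m$ is attained with probability at most $(q+n)ne^{-m/2}=o(1)$.

\smallskip\noindent\emph{Algorithm.} For each $m\in\{1,\dots,n\}$, assign the players independently and uniformly to $m$ parts. Do this three times, and output the best partition seen.

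\smallskip\noindent\emph{Analysis.} Let $u_i=|\{j:j\succeq i\}|$ and $\mu(C)=\sum_{i\in C}1/u_i$. The $a$th player of a chain has $u_i\ge a$. By concavity of the logarithm, $\mu(N)\le k(1+\ln(n/k))$. Some coalition $C$ of an optimal partition has $v(C)/\mu(C)\ge\OPT/\mu(N)$. Writing $\mu=\mu(C)$, it suffices to attain $v(C)/(32\mu)$. If $\mu>1/4$, the partition $\{N\}$ does so. Otherwise let $m=\lfloor1/(4\mu)\rfloor$, so that $1/(8\mu)\le m\le n$.

Give every player an independent Poisson clock of rate one, and process $C$ in order of nondecreasing $u_i$. For each $i$, wait for the next ring of an unchosen player $j\succeq i$, and choose that player. The $a$th member $i$ of $C$ satisfies $a/u_i\le\mu\le1/4$, so at least $u_i/2$ players are eligible. The expected total time is at most $2\mu$. With probability at least $1/2$, the process therefore ends by time $4\mu\le1/m$.

Each clock has rung by time $1/m$ with probability at most $1/m$, independently of the others. Hence each of the $m$ random parts dominates $C$ with probability at least $1/2$. With probability at least $1/3$, at least $m/4$ parts do so, which gives welfare at least $v(C)/(32\mu)$. Three trials raise this probability above $2/3$.\qed
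\end{proof}

The hard games in this proof have $m=n^{\Omega(1)}$. In particular, the case $k=1$ shows that the ranking in Proposition~\ref{pro:known} is indispensable: without it, a factor $\Omega(\log n)$ is lost even if a polylogarithmic additive term is allowed.

\section{Conclusions}

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{lll}
\toprule
Game class (monotonic)&With side information&Oracle only\\\midrule
WVG&Asymptotic FPTAS~\cite{JS}&$1-\eps$, additive $\poly(1/\eps)$ (Cor.~\ref{cor:wvg})\\
Weight-based&&$1-\eps$, additive $O(\eps^{-2}\log^2n)$ (Th.~\ref{thm:main})\\
&&Both in time $2^{O(1/\eps)}\poly(n)$, optimal (Th.~\ref{thm:lower})\\
$k$ types, $k$ fixed&Exact~\cite{AK}&Ratio exactly $k$ (Th.~\ref{thm:types})\\
Linear&$1-\eps$, additive $O(\eps^{-1}\log n)$&Ratio $(1\pm\eps)\log_2n$ (Th.~\ref{thm:linear})\\
&(Prop.~\ref{pro:known})&\\
Width $k\le n^{1-\Omega(1)}$&&Ratio $\Theta(k\log n)$ (Th.~\ref{thm:width})\\
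\bottomrule
\end{tabular}
\caption{Randomized polynomial-time approximability of {\sc OptCS} for fixed $\eps$. The side information is the weights, the types or a ranking. Additive terms are in units of $v(N)$.}
\label{tab:summary}
\end{table}

We asked how much must be known about the agents in order to divide them into good teams. If the value of a team grows with a single additive resource, then nearly optimal welfare can be attained from value queries alone, provided that the optimum is large compared with $v(N)\log^2 n$. This holds although the types of the agents cannot be identified. If the agents merely fall into few types, or can merely be ranked, then the missing information costs a factor of $k$ or of order $\log n$, respectively. Table~\ref{tab:summary} collects the bounds.

Two questions remain open. The first is whether the additive term for general weight-based games can be made independent of $n$, as it is for WVGs. The second is whether ratio $k$ for $k$ hidden types can be attained in time $f(k)\poly(n)$; our algorithm takes time $n^{O(k4^k)}$.

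\end{document}
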